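# On the limit sets and the convergence rate of linked sequences in front steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the front steepest descent algorithm of Cocchi, Liuzzi, Lucidi and Sciandrone, with its backtracking linesearch, for $m\ge2$ strongly convex objectives with Lipschitz gradients. The limit points of its linked sequences are known to be Pareto-stationary. We ask whether these sequences converge, and how fast they approach stationarity. We prove that only $O(\epsilon^{-2(m-1)})$ linesearches start from points that are not $\epsilon$-stationary, and that the limit set of a linked sequence is homeomorphic to a compact connected subset of $\mathbb R^{m-1}$. For backtracking factor $1/2$ and sufficient decrease parameter at most $1/100$, both statements are optimal. On one fixed problem in $m+2$ variables, suitable starting points produce every such subset, up to similarity, and every rate $k^{-\beta}$ with $\beta\ge1/(2m-2)$. For the same parameters and common descent directions, we give a $C^\infty$ problem with three objectives whose linked sequence accumulates on a circle for an open set of starting points.

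**Keywords** Multiobjective optimization · Front steepest descent · Linked sequences · Worst-case complexity

**Mathematics Subject Classification** 90C29 · 90C25 · 90C60 · 65K05

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$

where $m\ge 2$ and the functions $f_i$ are strongly convex with Lipschitz continuous gradients.

Single-point steepest descent [7] behaves well on such problems. Its iterates converge to one solution [6], and linear rates are available for any number of objectives [8].

The front steepest descent algorithm of [3] instead updates a list of non-dominated points. Its linesearch accepts a trial point if, against each member of the list, *some* objective is sufficiently improved. Remark 3 of [3] presents this test as apparently the weakest extension of the Armijo rule. The convergence theory concerns linked sequences, a notion from [12], in which every point is generated by its predecessor. All their limit points are shown to be Pareto-stationary.

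Later work has taken two directions. The variants in [9, 10] precede exploration by a classical Armijo step, so that their "refining" linked sequences are eventually runs of a single-point method. Hypervolume arguments, starting from [5], give bounds of order $\epsilon^{-2m}$ for first-order and derivative-free list-based methods on nonconvex problems [4, 10, 11]. The effect of convexity is raised, for direct search, in the conclusions of [5]. We know of no result on what strong convexity implies for linked sequences under the test of [3].

Here we ask whether these sequences converge, and at what rate. Call $x$ $\epsilon$-stationary if its steepest descent direction has norm less than $\epsilon$. For the backtracking algorithm we prove the following.

(i) Only $O(\epsilon^{-2(m-1)})$ linesearches of the whole run start from points that are not $\epsilon$-stationary. The lists converge in the Hausdorff distance. The limit set of a linked sequence is homeomorphic to a *continuum* (a nonempty compact connected set) in $\mathbb R^{m-1}$.

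(ii) For backtracking factor $1/2$ and sufficient decrease parameter at most $1/100$, a single problem in $m+2$ variables realizes, from suitable starting points, every continuum of $\mathbb R^{m-1}$ up to similarity and every rate $k^{-\beta}$ with $\beta\ge1/(2m-2)$. With a suitable initial list, this holds for every rule that selects the subsets of objectives.

(iii) With the same parameters and common descent directions, convergence also fails for three $C^\infty$ objectives in $\mathbb R^3$ and an open set of starting points.

Thus the worst-case exponent is exactly $2m-2$, and the possible limit sets are completely determined up to homeomorphism. The parameter range contains the values used in the experiments of [3, 9].

Some tools are borrowed. Counting cells in objective space is standard for $\epsilon$-dominance archives [13]. Smooth convex interpolation is developed in [1, 15], and interpolation is used to build nonconvergent runs of single-objective methods in [2]. Storing an itinerary in the digits of an initial point is the classical device of symbolic dynamics [14].

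Sections 2 and 3 recall the search directions and the algorithm. Section 4 proves (i), Sect. 5 proves (ii), and Sect. 6 proves (iii). Section 7 discusses the scope of the results.

## 2 Preliminaries on steepest descent directions

**Assumption 1** There are $\mu,\Lambda>0$ such that every $f_i$ is $\mu$-strongly convex and has a $\Lambda$-Lipschitz gradient.

For nonempty $I\subseteq\{1,\dots,m\}$, let $F_I=(f_i)_{i\in I}$. A point $z$ *dominates $x$ with respect to $I$* if $F_I(z)\le F_I(x)$ componentwise and $F_I(z)\ne F_I(x)$. Let $v^I(x)$ and $\theta^I(x)$ be the minimizer and the minimum of

$$v\mapsto\max_{i\in I}\nabla f_i(x)^\top v+\tfrac12\|v\|^2 .$$

We omit $I$ when it is the full set.

By duality, $-v^I(x)$ is the point of least norm in the convex hull of the gradients $\nabla f_i(x)$, $i\in I$, and $\theta^I(x)=-\frac12\|v^I(x)\|^2$. Hence $v=v^I(x)$ if and only if

$$-v\in\operatorname{conv}\{\nabla f_i(x):i\in I\}\quad\text{and}\quad \nabla f_i(x)^\top v\le-\|v\|^2\ \ \text{for all } i\in I. \tag{2}$$

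It also follows that $\|v(x)\|\le\|v^I(x)\|$ and that $x\mapsto\|v^I(x)\|$ is $\Lambda$-Lipschitz.

Averaging the strong convexity inequalities with the weights in (2) gives, for all $x$ and $z$,

$$\max_{i\in I}\,[f_i(z)-f_i(x)]\ \ge\ -v^I(x)^\top(z-x)+\frac\mu2\|z-x\|^2\ \ge\ -\frac{\|v^I(x)\|^2}{2\mu}. \tag{3}$$

In particular, the set $\mathcal P=\{x:v(x)=0\}$ of Pareto-stationary points is the Pareto set.

Given values $f(x)$ and vectors $g(x)$ on a set $E\subseteq\mathbb R^n$, put

$$D(x,x')=f(x')-f(x)-g(x)^\top(x'-x).$$

Theorem 2.4 of [1] states that, if $M>0$ and $D(x,x')\ge\frac1{2M}\|g(x')-g(x)\|^2$ on $E\times E$, then $f$ extends to a convex function on $\mathbb R^n$ whose gradient is $M$-Lipschitz and equals $g$ on $E$.

**Proposition 1** *Suppose that $g$ is Lipschitz on $E$ and that $D(x,x')\ge\mu\|x'-x\|^2$ on $E\times E$ for some $\mu>0$. Then $f$ has a $\mu$-strongly convex extension whose gradient is Lipschitz and equals $g$ on $E$.*

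*Proof* Subtract the values and gradients of $\frac\mu2\|x\|^2$ from the data. The new data have $D\ge\frac\mu2\|x'-x\|^2$ and Lipschitz gradients, so the quoted theorem applies for large $M$. Extend them and add $\frac\mu2\|x\|^2$ back. □

## 3 The algorithm and its linesearch

We restate Algorithms 3 and 4 of [3].

> **Algorithm 1: front steepest descent**
>
> **Data:** a nonempty finite list $L_0$ of mutually non-dominated points; $\Delta>0$; $\delta,\gamma\in(0,1)$.
>
> For $k=0,1,\dots$, set $\tilde L=L_k$. For each $x\in L_k$, in any order, and each selected subset $I$:
>
> 1. Skip the pair unless $x\in\tilde L$, no point of $\tilde L$ dominates $x$ with respect to $I$, and $\theta^I(x)<0$.
> 2. Find the largest $\alpha\in\{\Delta,\delta\Delta,\delta^2\Delta,\dots\}$ such that, for all $z\in\tilde L$,
> $$\max_{i\in I}\,[f_i(z)-f_i(x+\alpha v^I(x))]\ \ge\ \gamma\alpha|\theta^I(x)|. \tag{4}$$
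> 3. Insert $x+\alpha v^I(x)$ into $\tilde L$ and delete the points that it dominates.
>
> At the end of the iteration, set $L_{k+1}=\tilde L$.

In [3], (4) is tested only against points that are non-dominated with respect to $I$, which is equivalent.

The selection rule is arbitrary, subject to two conditions. A subset is used at most once per point and iteration. A non-stationary point that is still in the list at its turn receives at least one linesearch. The rule that selects only the full set is called FRONT-SD in [3].

**Definition 1** A *linked sequence* is a sequence $\{x_k\}$ such that, for all $k\ge0$, $x_k\in L_k$ and $x_{k+1}$ is generated from $x_k$ at iteration $k$. Its *limit set* is the set of its limit points.

We compare (4) with the classical Armijo condition

$$f_i(x+\alpha v^I(x))\le f_i(x)+\gamma\alpha\theta^I(x)\quad\text{for all } i\in I. \tag{5}$$

**Proposition 2** *Let Assumption 1 hold.*

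(i) *An accepted step satisfies (4) for every $z$ that has been in the list at any earlier time. In particular, no point is generated twice.*

(ii) *A trial step satisfying (5) is accepted. Every accepted step is at least $\bar\alpha=\min\{\Delta,\delta(2-\gamma)/\Lambda\}$.*

(iii) *All the lists lie in one compact set.*

*Proof* A point is deleted only when a dominating point is inserted. So, for every former member $z$, the current list contains some $z'$ with $F(z')\le F(z)$. This gives (i).

By Step 1, for each $z\in\tilde L$ there is $i\in I$ with $f_i(z)\ge f_i(x)$. Hence (5) implies (4). By (2) and the descent lemma, (5) holds for $\alpha\le(2-\gamma)/\Lambda$, which proves (ii).

Finally, fix $z\in L_0$. By (i), all generated points lie in the compact set $\bigcup_i\{x:f_i(x)\le f_i(z)\}$. □

## 4 Convergence analysis

Let $N(\epsilon)$ be the number of linesearches of the entire run for which $\|v^I(x)\|\ge\epsilon$. It bounds the number of linesearches that start from points which are not $\epsilon$-stationary. The constants in this section may depend on $F$, $L_0$ and the parameters, but not on the selection rule.

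**Proposition 3** *Under Assumption 1, $N(\epsilon)=O(\epsilon^{-2(m-1)})$ as $\epsilon\to0$. The number of indices $k$ such that $\max_{x\in L_k}\|v(x)\|\ge\epsilon$ is also $O(\epsilon^{-2(m-1)})$.*

*Proof* Fix $I$ and $\eta>0$. Call *$(I,\eta)$-points* the outputs of linesearches that use $I$ and have $\eta\le\|v^I(x)\|<2\eta$. Put

$$C_1=\gamma\bar\alpha/2,\qquad C_2=2(1+\Lambda\Delta)^2/\mu .$$

Let $h=\max I$ and $\Phi_I=(f_i-f_h)_{i\in I\setminus\{h\}}$. Partition $\mathbb R^{|I|-1}$ into half-open cubes of side $C_1\eta^2/2$.

Suppose that $\Phi_I$ maps two distinct $(I,\eta)$-points $z,z'$ into the same cube. Then all the differences $f_i(z)-f_i(z')$, $i\in I$, lie within $C_1\eta^2/2$ of $\omega=f_h(z)-f_h(z')$.

By Proposition 2, one of these differences has modulus at least $C_1\eta^2$. On the other hand, $\|v^I(z)\|\le2(1+\Lambda\Delta)\eta$, so (3) shows that the smallest difference is at most $C_2\eta^2$. The same argument applies with $z$ and $z'$ exchanged. Therefore

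$$C_1\eta^2/2\le|\omega|\le(C_2+C_1/2)\eta^2 .$$

It follows that each cube receives at most $C_0=2+2C_2/C_1$ of the $(I,\eta)$-points.

By Proposition 2(iii), only bounded values of $\eta$ occur, and $O(\eta^{-2(|I|-1)})$ cubes are met. Summing over $\eta=2^j\epsilon$, $j\ge0$, bounds the contribution of $I$ to $N(\epsilon)$ by

$$O(\epsilon^{-2(|I|-1)})\ \text{ if } |I|\ge2,\qquad O(\log(1/\epsilon))\ \text{ if } |I|=1. \tag{6}$$

This proves the first claim.

Now let $k\ge1$ and $x\in L_k$ with $\|v(x)\|\ge\epsilon$. Either $x$ was generated at iteration $k-1$, or it stayed in the list throughout that iteration and received a linesearch. In both cases, iteration $k-1$ contains a linesearch counted by $N(\epsilon/(1+\Lambda\Delta))$. □

**Proposition 4** *Under Assumption 1, $L_k$ converges in the Hausdorff distance to a compact subset of $\mathcal P$.*

*Proof* Let $L_\infty$ be the compact set of all limit points of sequences $z_k\in L_k$. Then $\max_{z\in L_k}\operatorname{dist}(z,L_\infty)\to0$, and $L_\infty\subseteq\mathcal P$ by Proposition 3.

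Take $x^*\in L_\infty$ and $\epsilon>0$. Some list, and hence every later list, contains a point $z$ with $F(z)\le F(x^*)+\epsilon\mathbf 1$. By (3), $\|z-x^*\|^2\le2\epsilon/\mu$. Thus $\operatorname{dist}(x^*,L_k)\to0$, and the convergence is uniform in $x^*$ by compactness. □

For linked sequences, the rate is tied to the size of the limit set. Let $\Phi=(f_1-f_m,\dots,f_{m-1}-f_m)$.

**Proposition 5** *Let Assumption 1 hold, and let $\{x_k\}$ be a linked sequence with limit set $\Omega$. Then $\Omega$ is a continuum in $\mathcal P$, and $\Phi$ maps it homeomorphically into $\mathbb R^{m-1}$. Moreover,*

$$\min_{l\le k}\|v(x_l)\|=O(k^{-1/(2m-2)}),$$

*and, for a constant $C$ depending only on $m,\mu,\Lambda,\Delta,\delta,\gamma$,*

$$\limsup_{\epsilon\to0}\ \epsilon^{2(m-1)}\,\#\{k:\|v(x_k)\|\ge\epsilon\}\ \le\ C\operatorname{vol}_{m-1}\Phi(\Omega). \tag{7}$$

*Proof* Proposition 3 gives the rate, the inclusion $\Omega\subseteq\mathcal P$, and $\|x_{k+1}-x_k\|\to0$. A bounded sequence with vanishing increments has a connected limit set.

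If $x,z\in\mathcal P$ and $\Phi(x)=\Phi(z)$, then $F(z)-F(x)=\omega\mathbf 1$ for some $\omega$. By (3), both $\omega$ and $-\omega$ are at least $\frac\mu2\|z-x\|^2$. So $\Phi$ is injective on the compact set $\Omega$.

By (6), steps that use proper subsets do not contribute to the left side of (7). Let $U$ be a bounded open neighbourhood of $\Phi(\Omega)$. There are $k_0$ and $\eta_0$ such that, for $k\ge k_0$ and $\eta\le\eta_0$, the cube of side $C_1\eta^2/2$ containing $\Phi(x_{k+1})$ lies in $U$. For the full set $I$, at most

$$C_0\,(C_1\eta^2/2)^{1-m}\operatorname{vol}_{m-1}U$$

of these points are $(I,\eta)$-points. Sum over $\eta=2^j\epsilon\le\eta_0$. The remaining steps number at most $k_0+N(\eta_0)$. Letting $U$ shrink to $\Phi(\Omega)$ gives (7). □

## 5 A problem with prescribed linked sequences

From now on the parameters are restricted as follows.

**Assumption 2** $\Delta=1$, $\delta=1/2$ and $0<\gamma\le1/100$.

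The condition $\Delta=1$ is only a normalization, since other values are obtained by replacing $F$ with $F/\Delta$.

We shall construct sequences that repeatedly overshoot the Pareto set while drifting along it. The difficulty is that their old points remain in the list and generate further points, which could block or dominate the sequence. We first give a criterion that excludes this.

A *move* from a non-stationary point $x$ leads to $x+\alpha v(x)$, where $\alpha\in\{1,\frac12,\frac14,\dots\}$ and no larger trial step satisfies (5). The move is *short* if $\alpha<1$. By Proposition 2(ii), every linesearch of FRONT-SD performs a move.

Given a sequence $\{x_k\}$, let $S_k$ consist of the points $x_l$ with $l<k$, together with all points reached from such an $x_l$ by a short move followed by at most $k-l$ further moves.

**Proposition 6** *Let Assumptions 1 and 2 hold, and let $x_{k+1}=x_k+v(x_k)\ne x_k$ for all $k$. Suppose that, for all $k\ge1$ and $z\in S_k$, the number*

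$$\max_i\,[f_i(z)-f_i(x_k)] \tag{8}$$

*is positive, and is at least $\gamma|\theta(x_{k-1})|$ whenever the unit step violates (5) at $x_{k-1}$. Then $\{x_k\}$ is the only linked sequence of FRONT-SD with $L_0=\{x_0\}$, in whatever order the lists are scanned.*

*Proof* Suppose that $x_0,\dots,x_k$ have been generated as in Definition 1. Every point generated by the end of iteration $k$ is at most $k+1$ moves away from $x_0$. By Proposition 2(i), the unit step from $x_l$, $l<k$, cannot be accepted a second time. Hence, throughout iteration $k$, every member of the list other than $x_k$ and the point generated from it belongs to $S_k$.

No point of $S_k$ dominates $x_k$, so the linesearch from $x_k$ takes place. At that time the list is contained in $S_{k+1}$. The unit step is therefore accepted, by the hypothesis or by Proposition 2(ii). Points inserted later in the iteration lie in $S_k\subseteq S_{k+1}$ and do not dominate $x_{k+1}$. Thus $x_{k+1}\in L_{k+1}$.

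Uniqueness holds because each point generates at most one point per iteration. □

We now define the problem. Let

$$H=\{p\in\mathbb R^m:\mathbf 1^\top p=0\},\qquad Q=\{p\in H:\|p\|\le1\},$$

and write $x=(p,t,y)\in H\times\mathbb R\times\mathbb R^2\cong\mathbb R^{m+2}$. The variable $p$ will give the position along the Pareto set, $t$ will oscillate, and $y$ will store all future steps.

In the construction, constants in $O(\cdot)$ depend only on $m$, and $\sigma>0$ is sufficiently small in terms of $m$. With $e_i$ the coordinate vectors of $\mathbb R^m$, set

$$r_j=10^{-j}\sigma,\qquad s_j=1.05\,r_j^2,\qquad W=\{\pm(e_i-e_m):i<m\}.$$

Number the *letters* $a\in W\cup\{*\}$ by $\ell(a)\in\{1,\dots,2m-1\}$. Let $u_{1}=(1,0)$ and $u_{-1}=(0,1)$.

A *type* is a triple $(j,\tau,a)$, where $j\ge0$ is an integer, $\tau=\pm1$, and $a$ is a letter. To it we attach $r=r_j$, the point $c=\sigma r\,\ell(a)u_\tau$, and the closed disc $Y(j,\tau,a)$ with centre $c$ and radius $2m\sigma^2r$. We also attach

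$$(j^+,d)=\begin{cases}(j,\ s_ja)&\text{if } a\in W,\\ (j+1,\ \tfrac12s_{j+1}(e_1-e_m))&\text{if } a=*,\end{cases}\qquad r^+=r_{j^+}.$$

Discs with the same $(j,\tau)$ and different letters are at distance at least $\sigma r/2$.

**Definition 2** A point $x=(p,t,y)$ with $p\in Q$ is

- *active of type $(j,\tau,a)$* if $t=\tau r$, $y\in Y(j,\tau,a)$, and $y^+=(c-y)/\sigma$ belongs to $Y(j^+,-\tau,a')$ for some letter $a'$; its *successor* is $x^+=(p+d,-\tau r^+,y^+)$;
- *passive* if $\|y\|\le1/2$ and $t\in\{0,\pm r_0/2,\pm r_1/2,\dots\}$.

Let $E$ be the set of active and passive points. Put

$$G_i(p)=p_i+\tfrac\sigma2\|p\|^2,\qquad \bar f_i(x)=G_i(p)+\tfrac12t^2+\tfrac12\|y\|^2 .$$

On $E$ we prescribe $f_i=\bar f_i+\rho$ and $\nabla f_i=\nabla\bar f_i+g_i$. At passive points $\rho=0$ and $g_i=0$. At active points,

$$\rho=\tfrac\sigma2\|y^+\|^2,\qquad g_i=(0,\ \tau\kappa_i,\ -y^+),\qquad \kappa_i=r^++\frac{d_i+(\sigma p+d)^\top d}{r+r^+}. \tag{9}$$

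The ratio $\kappa_i/r$ is within $0.525+O(\sigma)$ of $1$ if $a\in W$, and within $0.005$ of $0.1$ if $a=*$. Thus, at active points,

$$0.09\,r\le\kappa_i\le1.6\,r,\qquad \|y\|,\|y^+\|=O(\sigma r),\qquad \rho=O(\sigma^3r^2). \tag{10}$$

We add a set $Z$ of $2^m-2$ points, which will disable the partial directions. For each nonempty proper subset $J$ of $\{1,\dots,m\}$, with indicator vector $\mathbf 1_J$, let

$$z_J=(p_J,0,y_J),\qquad p_J=\sigma^{-1}\big(\mathbf 1/m-\mathbf 1_J/|J|\big),$$

where the $y_J$ are fixed distinct unit vectors. Since $\nabla G_i(p)=e_i-\mathbf 1/m+\sigma p$ in $H$, the following prescription uses the value and gradient of $G_i$ when $i\in J$:

$$\begin{aligned} f_i(z_J)&=-\tfrac1{2\sigma}\big(\tfrac1{|J|}-\tfrac1m\big),&\nabla f_i(z_J)&=(e_i-\mathbf 1_J/|J|,\,0,\,0)&&\text{for } i\in J,\\ f_i(z_J)&=A,&\nabla f_i(z_J)&=(0,\,0,\,A^2y_J)&&\text{for } i\notin J.\end{aligned} \tag{11}$$

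The constant $A$ is large and is chosen after $\sigma$.

**Proposition 7** *There is $F:\mathbb R^{m+2}\to\mathbb R^m$ satisfying Assumption 1 with the prescribed values and gradients on $E\cup Z$. For this $F$, we have $v(x)=x^+-x$ at active points and $v(x)=(0,-t,-y)$ at passive points.*

*Proof* Fix $i$. We verify the hypotheses of Proposition 1. For $x,x'\in E$,

$$D(x,x')=\tfrac\sigma2\|p'-p\|^2+\tfrac12(t'-t)^2+\tfrac12\|y'-y\|^2+R,$$

where $R=\rho(x')-\rho(x)-g_i(x)^\top(x'-x)$. If $x$ is passive, then $R\ge0$. If $x$ is active, there are three cases.

*Case 1: $t'\ne t$.* Then $|t'-t|\ge r/2$. Moreover, $\tau(t'-t)>0$ implies $|t'-t|\ge4r$. By (10), $\tau\kappa_i(t'-t)\le0.4(t'-t)^2$, and so

$$R\ge-0.4(t'-t)^2-O(\sigma)\big((t'-t)^2+\|y'-y\|^2\big).$$

*Case 2: $t'=t$, and $x'$ has a different letter.* Then $\|y'-y\|\ge\sigma r/2$. The vectors $y'-y$ and $y^+$ have norm $O(\sigma r)$. They lie within $O(\sigma^2r)$ of the orthogonal lines $\mathbb Ru_\tau$ and $\mathbb Ru_{-\tau}$, respectively. Hence

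$$R\ge-O(\sigma^3r^2)\ge-O(\sigma)\|y'-y\|^2 .$$

*Case 3: $x'$ has the same type as $x$.* On this type, $\rho=\|y-c\|^2/(2\sigma)$ is a convex function of $y$ with gradient $-y^+$. Hence $R\ge0$.

In all cases $D(x,x')\ge\frac\sigma2\|x'-x\|^2$.

At an active point, $\|g_i\|\le2r$, and the distance to any point of $E$ not of the same type is at least $\sigma r/2$. On each type, $g_i$ is affine with Lipschitz constant $O(1/\sigma)$. So the prescribed gradient is Lipschitz on $E$.

Next let $x\ne x'$, with at least one of them in $Z$. Call $z_J$ *high* if $i\notin J$.

- If $x=z_J$ is high, then $D=f_i(x')-A+A^2y_J^\top(y_J-y')$, and $y_J^\top(y_J-y')$ is bounded below by a positive constant.
- If only $x'$ is high, then $D-A$ is bounded below independently of $A$.
- If neither is high, then $D=\frac\sigma2\|p'-p\|^2+O(1)$, and $\sigma\|p'-p\|$ is bounded below by a positive constant.

Taking $\sigma$ small and then $A$ large gives $D\ge1$ in each case. The set $E\cup Z$ and the data are bounded, and the points of $Z$ are isolated. Hence Proposition 1 applies.

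At an active point, let $\lambda=\mathbf 1/m-\sigma p-d$. Its entries are positive and sum to one. Since $\lambda^\top d=-(\sigma p+d)^\top d$, we have $\sum_i\lambda_i\kappa_i=r^+$. Therefore

$$\sum_i\lambda_i\nabla f_i(x)=(-d,\ \tau(r+r^+),\ y-y^+)=x-x^+.$$

Furthermore, (9) gives, for every $i$,

$$\nabla f_i(x)^\top(x^+-x)=d_i+\sigma p^\top d-(r+r^+)(r+\kappa_i)-\|y^+-y\|^2=-\|x^+-x\|^2 .$$

So $v(x)=x^+-x$ by (2). At a passive point, (2) holds for $v=(0,-t,-y)$ with the weights $\lambda=\mathbf 1/m-\sigma p$. □

We fix this $F$. Its Pareto set contains $Q\times\{0\}\times\{0\}$. For $p,q\in Q$,

$$G_i(q)-G_i(p)=q_i-p_i+O(\sigma\|q-p\|). \tag{12}$$

Also, $f_i(x)\ge G_i(p)$ on $E$, and at active points

$$f_i(x)=G_i(p)+(\tfrac12+O(\sigma))r^2,\qquad|\theta(x)|=\tfrac12(r+r^+)^2+O(\sigma r^2). \tag{13}$$

Take $p_0\in Q$ and an infinite word $a_0a_1\dots$ of letters. Let $j_k$ be the number of stars among $a_0,\dots,a_{k-1}$. Let $c_k,d_k$ be attached to the type $(j_k,(-1)^k,a_k)$, and define

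$$p_{k+1}=p_k+d_k,\qquad y_k=\sum_{h\ge0}(-\sigma)^hc_{k+h},\qquad x_k=(p_k,\ (-1)^kr_{j_k},\ y_k). \tag{14}$$

The indices with $j_k=j$ form *level $j$*. We call the word *admissible* if all $p_k$ lie in $Q$ and the points $p_k$ within each level are distinct. Thus each level is a self-avoiding walk on a grid of mesh $s_j$.

**Proposition 8** *Let Assumption 2 hold. For every admissible word, (14) is the only linked sequence of FRONT-SD with $L_0=\{x_0\}$. Moreover, $r_{j_k}\le\|v(x_k)\|\le3r_{j_k}$.*

*Proof* We have $y_k=c_k-\sigma y_{k+1}$ and $\|y_{k+1}\|\le2m\sigma r_{j_k}$. Hence $x_k$ is active with successor $x_{k+1}$. Proposition 7 gives $x_{k+1}=x_k+v(x_k)$, and the bounds on $\|v(x_k)\|$ follow.

We first list the possible moves.

- From a non-stationary passive point, the unit step leads to $(p,0,0)$ and decreases every objective by $|\theta|$. It satisfies (5).
- If $a_l=*$, then (12) and (13) give, with $r=r_{j_l}$,
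$$f_i(x_{l+1})-f_i(x_l)\le(0.00525+0.005-0.5+O(\sigma))r^2 .$$
So the unit step satisfies (5), and there is no short move.
- If $a_l\in W$, the steps $\frac12$ and $\frac14$ lead to passive points. The second changes each objective by at most
$$(0.2625+0.125-0.5+O(\sigma))r^2\le\tfrac14\gamma\theta(x_l).$$
So there is no shorter move.

Consequently every $z\in S_k$ lies in $E$, and its $p$-component is

$$q=p_l+\alpha d_l,\qquad l<k,\quad\alpha\in\{0,\tfrac14,\tfrac12\},$$

with $\alpha=0$ if $a_l=*$. Put $s=s_{j_k}$. We claim that

$$\omega:=\max_i\,(q-p_k)_i\ge s/2. \tag{15}$$

If $j_l=j_k$, then $(p_l-p_k)/s$ is a nonzero integer vector with zero sum, so one entry is at least $1$. Adding $\alpha d_l/s$ lowers that entry by at most $1/2$.

If $j_l<j_k$, let $h$ be the last index before $k$ with $a_h=*$. The vector $q-p_h$ is an integer combination of vectors $\frac14s_jw$ with $w\in W$ and $j<j_k$. Since $s_j=100^{j_k-j}s$, it belongs to $s\mathbb Z^m$. On the other hand,

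$$p_k-p_h\in s\big(\tfrac12(e_1-e_m)+\mathbb Z^m\big).$$

So $(q-p_k)/s$ is nonzero, has zero sum, and has entries in $\frac12\mathbb Z$. This proves (15).

Since $q-p_k$ has zero sum, $\|q-p_k\|=O(\omega)$. By (12), (13) and (15), with $r=r_{j_k}$, the number (8) is at least

$$(1-O(\sigma))\,\omega-(\tfrac12+O(\sigma))r^2\ \ge\ (0.025-O(\sigma))r^2>0 .$$

If $a_{k-1}\in W$, this exceeds $\gamma|\theta(x_{k-1})|$, which is at most $(0.02+O(\sigma))r^2$. If $a_{k-1}=*$, the unit step satisfies (5). Proposition 6 now applies. □

We can now state the main result. Let $B=\{(p,0,0):p\in H,\ \|p\|\le1/2\}$, an $(m-1)$-dimensional Euclidean ball in the Pareto set.

**Proposition 9** *Let $m\ge2$, let $F$ be the fixed problem above, and let Assumption 2 hold.*

(i) *For every continuum $K\subseteq B$ there is $x_0$ such that FRONT-SD with $L_0=\{x_0\}$ has exactly one linked sequence, and its limit set is $K$.*

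(ii) *For every $\beta\ge1/(2m-2)$ there is $x_0$ such that FRONT-SD with $L_0=\{x_0\}$ has exactly one linked sequence, and $\|v(x_k)\|=\Theta(k^{-\beta})$.*

(iii) *With $L_0=\{x_0\}\cup Z$, statements (i) and (ii) hold for every selection rule.*

*Proof* We use the first $m-1$ entries of $p$ as coordinates on $H$, and measure distances in the corresponding maximum norm. The letters in $W$ are then the unit grid steps.

(i) Regard $K$ as a subset of $H$. Choose $p_0\in K$ and a sequence $b_j\in K$ all of whose tails are dense in $K$. Suppose that level $j$ starts at a point $p$ within $60s_j$ of $K$. Let $V$ be the set of nodes of $p+s_j\mathbb Z^{m-1}$ within $60s_j$ of $K$.

The nodes within $60s_j$ of a given $b\in K$ form a connected box in the grid graph. The boxes of two points at distance less than $s_j$ intersect. Since $K$ is connected, $V$ is connected.

Follow a shortest path in $V$ from $p$ to a node within $s_j/2$ of $b_j$, and append a star. The next level starts within $s_j/2+s_{j+1}/2<60s_{j+1}$ of $K$, so the construction continues.

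The resulting word is admissible. Its points $p_k$ approach $K$ and accumulate at every point of $K$, while the other components of $x_k$ tend to zero. Apply Proposition 8.

(ii) Put $\nu=1/(2\beta)\le m-1$ and $n_j=\lceil100^{j\nu/(m-1)}\rceil\le100^j$. Start at $p_0=0$. At level $j$, take the cubical grid of mesh $s_j$ with $(n_j+1)^{m-1}$ nodes that has a corner at the current point and extends towards the origin in each coordinate. For a zero coordinate either orientation may be used. Visit every node once by the usual back-and-forth path, and append a star.

Since $n_js_j\le s_0$ and the stars contribute a total displacement of at most $s_0$, all coordinates stay in $[-2s_0,2s_0]$. Hence the word is admissible.

Level $j$ has $\Theta(100^{j\nu})$ indices, so $k+1=\Theta(100^{j_k\nu})$. Therefore $r_{j_k}=\Theta(k^{-\beta})$, and Proposition 8 applies.

(iii) By (11), $\sum_{i\in J}\nabla f_i(z_J)=0$. Thus $\theta^I(z_J)=0$ whenever $I\supseteq J$. In particular, the points of $Z$ are Pareto optimal and are never deleted.

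If $I\not\supseteq J$, then $z_J$ is dominated with respect to $I$ by $z_{I\cap J}$ when $I\cap J\ne\emptyset$, and by $z_I$ otherwise. So no linesearch starts from $Z$.

On $E$ all objective values are at least $-1$. Hence $z_I$ dominates every point of $E$ with respect to any proper subset $I$, and only the full set can pass Step 1.

Finally, each point of $Z$ has an objective value equal to $A$. For large $A$, it neither dominates a point of $E$ nor causes a trial point in $E$ to be rejected. Every rule therefore performs exactly the linesearches of FRONT-SD. □

Every continuum of $\mathbb R^{m-1}$ is similar to a subset of $B$, so part (i) is a converse to the topological statement of Proposition 5. Part (ii) with $\beta=1/(2m-2)$ shows that both bounds of Proposition 3 are attained in order, as $\epsilon\to0$, by a single run. By (7), the limit set of that run projects under $\Phi$ onto a set of positive volume.

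**Remark 1** The extrapolation of [3, Sect. 5] does not help in these runs, because the doubled step $x+2v$ is rejected by comparison with $x$ itself. At a passive point, $F(x+2v)=F(x)$. If $x=x_k$ and $a_k\in W$, convexity at $x_{k+1}$ and (10) give, for all $i$,

$$f_i(x+2v)-f_i(x)\ge(-2.1+2.18-O(\sigma))r^2>0 .$$

If $a_k=*$, convexity at an active point $(p,-t,y')$ gives the lower bound $(0.2-0.0105-O(\sigma))r^2>0$. Hence Proposition 9 also holds for a linesearch that tries to double an accepted unit step and keeps it when doubling fails.

## 6 A smooth example

The preceding problem is only known to have Lipschitz gradients, and its starting points are specially chosen. Neither feature is needed for the loss of convergence.

**Proposition 10** *There are a $C^\infty$ map $F:\mathbb R^3\to\mathbb R^3$ satisfying Assumption 1 and a nonempty open set $U$ with the following property. Under Assumption 2, for every $x_0\in U$, FRONT-SD with $L_0=\{x_0\}$ has exactly one linked sequence. Its limit set is a circle of positive radius, and $\|v(x_k)\|=\Theta(k^{-1/2})$.*

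*Proof* Write $x=(p,t)\in\mathbb C\times\mathbb R$ and $\langle u,w\rangle=\operatorname{Re}(\bar uw)$. Let $\zeta_1,\zeta_2,\zeta_3$ be the cube roots of unity. Put $q(x)=pe^{\mathrm it^2}$, $g(t)=2t-t^3$, and

$$f_h(x)=\langle\zeta_h,q(x)\rangle+\frac{|p|^2}{200}+\int_0^tg(s)(1+4|p|^2s^2)\,ds,\qquad h=1,2,3. \tag{16}$$

*Strong convexity.* At $t=0$ the Hessian is $\operatorname{diag}(\frac1{100},\frac1{100},2+2\langle\zeta_h,\mathrm ip\rangle)$. So, for small $\eta$, it is positive definite on $\{T\le1\}$, where $T=|p|^2/0.98+t^2/\eta^2$.

Replace $f_h$ by $\chi(T)f_h+A\varphi(T)$. Here $\chi$ is smooth, equal to $1$ up to $0.95$ and to $0$ from $1$ on. The function $\varphi$ is smooth and convex, vanishes up to $0.9$, has positive derivative beyond $0.9$, and is affine from $1$ on. For large $A$ the new Hessians are bounded and uniformly positive definite. Formula (16) remains valid near the disc $\{|p|\le0.9,\ t=0\}$.

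*The moves.* Let $|p|\le0.9$ and let $\xi=t^2>0$ be small. Constants in $O(\cdot)$ are now absolute. Both $q$ and $|p|^2$ have zero derivative along $w=(-2\mathrm itp,1)$. Hence $\nabla f_h(x)^\top w=g(t)\|w\|^2$ for all $h$.

The three gradients thus lie in the plane through $g(t)w$ orthogonal to $w$, which projects bijectively onto the $p$-plane. Their projections are close to $\zeta_h+p/100$, and that of $g(t)w$ is close to $0$. So $g(t)w$ lies in their convex hull, and (2) gives

$$v(x)=-g(t)w,\qquad|\theta(x)|=2\xi+O(\xi^2).$$

The steps $1$ and $\frac12$ map $(p,\xi)$, respectively, to

$$\big(p(1+2\mathrm i\xi(2-\xi)),\ \xi(1-\xi)^2\big)\quad\text{and}\quad\big(p(1+\mathrm i\xi(2-\xi)),\ \xi^3/4\big). \tag{17}$$

The half step changes $f_h$ by $\xi(\langle\zeta_h,\mathrm ip\rangle-1)+O(\xi^2)\le-0.1\xi+O(\xi^2)$. It satisfies (5), so there are no other moves. Both steps, with result $(p',\xi')$, satisfy

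$$0<\xi'<\xi,\qquad|p|\le|p'|\le|p|\,e^{5(\xi-\xi')},\qquad|p'-p|\le4\xi. \tag{18}$$

Let $U=\{0.8<|p|<0.85,\ 0<|t|<\bar t\}$ with $\bar t$ small. By (18), all points reached from $U$ have $0.8\le|p|\le0.9$.

*The sequence of unit steps.* Let $x_{k+1}=x_k+v(x_k)$, and let $\phi_k$ be the accumulated argument of $p_k$. From (17),

$$2\le\xi_{k+1}^{-1}-\xi_k^{-1}\le3,\qquad\phi_{k+1}-\phi_k=4\xi_k+O(\xi_k^2),$$

and, for $l<k$,

$$\log\frac{|p_k|}{|p_l|}=(4+O(\xi_0))(\xi_l-\xi_k),\qquad\phi_k-\phi_l=(2+O(\xi_0))\log\frac{\xi_l}{\xi_k}. \tag{19}$$

Thus $\xi_k=\Theta(1/k)$, $|p_k|$ converges, and $\phi_k\to\infty$ with vanishing increments. This gives the asserted limit set and rate. It remains to verify the hypothesis of Proposition 6.

*Separation.* Let $z\in S_k$ come from $x_l$, $l<k$. We claim that

$$|q(z)-q(x_k)|\ge2.3\,\xi_k. \tag{20}$$

Suppose first that $\xi_l\ge2\xi_k$. By (17) and (18), $|q(z)|\le|p_l|+O(\xi_l^2)$. Then (19) gives

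$$|q(x_k)|-|q(z)|\ge(3.2-O(\xi_0))(\xi_l-\xi_k)\ge3\xi_k .$$

Suppose next that $\xi_l<2\xi_k$. Then $k-l\le1/\xi_k$. After the half step from $x_l$, each further move displaces $p$ by at most $\xi_l^3$. Therefore

$$q(z)=p_le^{\mathrm i\psi}+O(\xi_k^2),\qquad\psi\in\{\xi_l,2\xi_l\}.$$

The angle $\phi_k+\xi_k-\phi_l-\psi$ from $p_le^{\mathrm i\psi}$ to $q(x_k)$ is at least $3\xi_k-O(\xi_k^2)$. By (19), it is at most $2\log2+O(\xi_0)<\pi/2$. Since $|q(x_k)|\ge0.8$, (20) follows.

Finally, $\max_h\langle\zeta_h,u\rangle\ge|u|/2$ for every $u\in\mathbb C$. The second term of (16) is $\frac1{100}$-Lipschitz in $q$ on the region considered. The integral is nonnegative at $z$ and equals $\xi_k+O(\xi_k^2)$ at $x_k$. Hence (8) is at least

$$0.49\cdot2.3\,\xi_k-\xi_k-O(\xi_k^2)\ \ge\ 0.1\,\xi_k\ >\ \gamma|\theta(x_{k-1})| ,$$

and Proposition 6 applies. □

## 7 Concluding remarks

For strongly convex objectives with Lipschitz gradients, the lists of front steepest descent converge, but its linked sequences need not. Under Assumption 2, their limit sets are, up to homeomorphism, exactly the continua of $\mathbb R^{m-1}$, and the worst-case number of steps above tolerance $\epsilon$ has order $\epsilon^{-2(m-1)}$.

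The examples use initial trial steps that are too long for the classical Armijo condition. If $\Delta\le(2-\gamma)/\Lambda$, Proposition 2 shows that FRONT-SD started from one point is ordinary steepest descent with a constant step. For a similar reason, the examples do not apply to the refining sequences of [9, 10].

We have not determined the sharp exponent for other backtracking factors, for quadratic objectives, or for objectives that are merely convex.
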